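\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered]{algorithm2e}

\newcommand{\alg}[1]{\textup{\textsf{#1}}}
\newcommand{\pric}{\alg{PrIC3}}
\newcommand{\vote}{\alg{VotePrIC3}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\para}[1]{\smallskip\noindent\emph{#1}}
\spnewtheorem{recovery}{Recovery Statement}{\bfseries}{\itshape}
\spnewtheorem{challenge}{Challenge}{\itshape}{\rmfamily}

\begin{document}
\title{Learning the Perfect Oracle: SAT-Based PrIC3 in Expected Time Polynomial in Solution Size and Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning the Perfect Oracle}
\institute{}
\maketitle

\begin{abstract}
PrIC3 extends IC3 to maximal reachability in MDPs. It is complete if a user-supplied procedure eventually returns a perfect oracle, that is, all reachability probabilities. We show how to learn this oracle. Our randomized variant of PrIC3 never errs and terminates almost surely on every finite MDP with rational data. Counting SAT calls as single steps, it decides any rational threshold in expected time polynomial in three quantities: the size of the symbolic input, the size of a circuit for the probabilities and an optimal scheduler, and that scheduler's horizon, its worst expected time to reach a bad or zero-valued state. The algorithm also proves safety in expected time polynomial in the input size, the circuit size and depth of any finite-depth proof, and the inverse of that proof's relative margin. Horizon, depth, and inverse margin cannot be replaced by their logarithms unless the polynomial hierarchy collapses.
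\end{abstract}

\section{Introduction}

\para{IC3 for MDPs.}
IC3~\cite{bradley} builds inductive invariants from the answers to one-step satisfiability queries. Batz et al.~\cite{pric3} carried this approach over to Markov decision processes (MDPs). Their algorithm \pric{} checks whether the maximal probability of reaching a set $B$ of bad states is at most $\lambda$. Its core loop is sound and, for adequate heuristics, terminates~\cite[Thms.~1--3]{pric3}, but may end inconclusively.

\para{Oracles.}
An outer loop therefore refines an \emph{oracle}, an estimate of the reachability probability of each state. The full algorithm is sound and complete provided that the user's refinement procedure returns the exact probabilities once all states have been touched~\cite[Lem.~7]{pric3}. This guarantee delegates the problem to another solver. It also allows the whole state space to be enumerated, however simple the answer is.

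\para{Towards a symbolic guarantee.}
We replace refinement and strengthening by procedures that need no guidance. The resulting algorithm, \vote{}, is sound and almost surely terminating. With SAT calls at unit cost, it satisfies two bounds on its expected running time (Thm.~\ref{thm:main}). Both depend on the size $N$ of the symbolic input rather than on the number of states.
\begin{itemize}
\item Suppose that a circuit of size $\ell$ computes the perfect oracle and an optimal scheduler, and that from every state this scheduler reaches $B$ or a state of value $0$ within $h$ expected steps. Then the time is polynomial in $N,\ell,h$. This covers safe and unsafe instances, tight thresholds, and MDPs with end components.
\item Suppose that a sequence of $k$ frames of circuit size $\ell$ proves the bound $(1-\eps)\lambda$, in the sense of Def.~\ref{def:derivation}. Then the time is polynomial in $N,\ell,k,1/\eps$, even if $\lambda$ is exponentially small or zero.
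\end{itemize}
The algorithm is given neither the circuits nor the parameters. The parameters can be exponential in $N$, so these are instance-wise bounds. We meet three obstacles.

\begin{challenge}[One counterexample may refute few candidates]\label{ch:few}
There are exponentially many small circuits, and a counterexample to one of them need not affect any other. Indeed, inferring short invariants is $\Sigma_2^p$-hard already for Boolean systems~\cite{lahiri,fiss}. We check aggregates of many randomly drawn candidates instead.\hfill$\triangle$
\end{challenge}

\begin{challenge}[Exact values in cyclic systems]\label{ch:exact}
No teacher knows the value of a state. The Bellman equations only relate it to other unknown values, and they have spurious solutions. Polynomially many simulations give only inverse polynomial precision. We use simulations solely to halve the \emph{current error} of an oracle, for which constant precision suffices.\hfill$\triangle$
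\end{challenge}

\begin{challenge}[Averages are only almost inductive]\label{ch:avg}
A few faulty candidates give the mean an additive error, which may exceed a small threshold $\lambda$ by far. We discard a different number of large values in each frame. Relative inductivity then holds exactly, at the price of a factor $1-\eps$ in the threshold.\hfill$\triangle$
\end{challenge}

\para{Structure of this paper.}
Sect.~\ref{sec:problem} states the problem and the main theorem. Sects.~\ref{sec:elim}, \ref{sec:refine}, and~\ref{sec:strengthen} address Challs.~\ref{ch:few}, \ref{ch:exact}, and~\ref{ch:avg}, respectively. Sect.~\ref{sec:outer} assembles the algorithm. Sect.~\ref{sec:lower} gives lower bounds, which are proved in App.~\ref{app}.

\head{Related Work.}

\para{Probabilistic PDR and invariant synthesis.}
LT-PDR~\cite{ltpdr} needs no oracle. It terminates under suitable choices, or under chain conditions that $[0,1]^S$ does not satisfy. AdjointPDR$^\downarrow$~\cite{adjoint} has heuristics that terminate on all unsafe MDPs. Counterexample-guided synthesis of piecewise linear invariants~\cite{cegis} is complete for finite-state programs, since there are finitely many counterexample states. To our knowledge, none of these comes with a time bound polynomial in the size of a symbolic solution. Liberatore~\cite{liberatore} studies the existence of succinct schedulers and value functions.

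\para{Learning with a SAT solver.}
Shrinking a set of candidates by means of sampled committees is due to Bshouty et al.~\cite{bshouty}. Fortnow et al.~\cite{fiku} extend the idea to the additive approximation of succinct zero-sum games. Lem.~\ref{lem:elim} is a version of this known argument. For a layered MDP with few actions, one could use it to learn the values layer by layer, but cycles leave no such order. Feldman et al.~\cite{fence} apply exact learning to Boolean invariants under a bounded-reachability condition. Our hardness reductions follow the enumeration idea of~\cite{lahiri,fiss}.

\para{Numerical techniques and certificates.}
Halving the error around a previous estimate is the pattern of iterative refinement and of variance-reduced value iteration~\cite{sidford}. Rounding approximate probabilities to fractions appears in~\cite{rational}. Lem.~\ref{lem:certify} uses the principle behind the lower-bound certificates of~\cite{certificates}. One-sided trimmed means are familiar as conditional value-at-risk~\cite{cvar}. Our new ingredients are the refinement step for symbolic oracles (Lem.~\ref{lem:halve}), the graded trimming of frames (Lem.~\ref{lem:trim}), and the matching query bound (Thm.~\ref{thm:query}).

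\section{Problem Statement}\label{sec:problem}

We fix an MDP $(S,s_I,\Act,P)$, bad states $B\subseteq S$, and a rational $\lambda\in[0,1]$. States and actions are bit strings of fixed lengths. One circuit decides membership in $B$. Another maps $(s,a)$ to the list of successors $s'$ and their rational probabilities $P(s,a,s')$. The list is empty if $a$ is disabled, and every state has an enabled action. A third circuit marks a possibly empty set $Z\subseteq S\setminus B$ of \emph{terminal} states, which is closed under successors. Let $N$ be the length of the whole input.

As in~\cite{pric3}, a \emph{frame} is a map $F\in[0,1]^S$. Frames are ordered pointwise, and $\|\cdot\|$ is the maximum norm. The Bellman operators are
\[
\Phi_a(F)[s]=\begin{cases}1&\text{if }s\in B,\\ \sum_{s'}P(s,a,s')\,F[s']&\text{otherwise,}\end{cases}
\qquad \Phi(F)=\max_{a}\Phi_a(F).
\]
The least fixed point $v$ of $\Phi$ gives the maximal reachability probabilities~\cite{bk}. It is the \emph{perfect oracle}.
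\begin{center}
\fbox{Decide whether the MDP is \emph{safe}, i.e., whether $v[s_I]\le\lambda$.}
\end{center}
A frame $F$ is \emph{inductive} if $\Phi(F)\le F$, which implies $v\le F$. It is an \emph{inductive invariant} if moreover $F[s_I]\le\lambda$. Algorithms may flip coins and call a SAT solver. A call costs one step, in addition to the time for writing the formula.

A \emph{description} is a bit string $w$ that encodes a Boolean circuit, and its \emph{size} is $|w|$. Depending on the context, the circuit maps $s$ to a fraction $F^w[s]$ and an action $\sigma^w(s)$, or it maps $(i,s)$ to a fraction $C^w_i[s]$. Fractions are output as numerator and denominator in binary. They are read as $1$ if they are malformed, lie outside $[0,1]$, or belong to a bad state. Every representation that can be evaluated in polynomial time translates to circuits with polynomial overhead.

\begin{definition}[Solutions]\label{def:solution}
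A description $w$ is a \emph{solution with accuracy $\gamma\ge0$ and horizon $h\in\{1,2,\dots\}$} if
\begin{enumerate}
\item $\|F^w-v\|\le\gamma$,
\item $v[s]\le\Phi_{\sigma^w(s)}(v)[s]+\gamma$ for all $s$, and
\item from every state, the scheduler $\sigma^w$ reaches $B\cup\{s\mid v[s]\le\gamma\}$ in at most $h$ expected steps.
\end{enumerate}
It is \emph{exact} if $\gamma=0$.\hfill$\triangle$
\end{definition}

Every MDP has an exact solution. Indeed, $v$ is rational and some memoryless deterministic scheduler is optimal from all states~\cite[Chap.~10]{bk}. This scheduler satisfies condition~2. Under it, each state of positive value can reach $B$, so condition~3 holds for some $h$ because $S$ is finite. Nothing is required of other schedulers.

\begin{example}
A state consists of $n\ge3$ bits, and an action selects two of them. If they agree, nothing happens. Otherwise both become $1$ with probability $1/3$, and both become $0$ with probability $2/3$. Initially one bit is set, and the all-ones state is bad. The gambler's ruin formula gives the value $(2^j-1)/(2^n-1)$ to a state with $j$ ones. Selecting the first disagreeing pair yields an exact solution of polynomial size and horizon $3n$.

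For $\lambda=1/(2^n-1)$, the only inductive invariant is $v$. This is because every action preserves $v$, so the equality $F[s_I]=v[s_I]$ propagates to all states. Lowering one entry of a frame at a time thus takes at least $2^n-1$ updates.\hfill$\triangle$
\end{example}

Even when $v$ is complicated, a weaker bound may have a short proof.

\begin{definition}[Derivations and Proofs]\label{def:derivation}
Let $U$ be a frame that equals $1$ on $B$. A \emph{$U$-derivation of depth $k\ge1$ with bound $\mu$} is a sequence of frames with
\[
C_0=U,\qquad \Phi(C_{i-1})\le C_i\quad(1\le i\le k),\qquad C_k[s_I]\le\mu .
\]
Its size is that of a shortest description of $C_1,\dots,C_k$. A \emph{proof} is a $U_Z$-derivation, where $U_Z$ is $0$ on $Z$ and $1$ elsewhere.\hfill$\triangle$
\end{definition}

A proof with bound $\lambda$ yields the inductive invariant $F=\min_iC_i$. Indeed, $\Phi(F)\le\Phi(C_{i-1})\le C_i$ for $i\ge1$, and $\Phi(F)\le\Phi(U_Z)\le U_Z=C_0$.

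\begin{theorem}[Main Theorem]\label{thm:main}
\vote{} terminates almost surely on every input and never errs. Every positive answer comes with an inductive invariant. Moreover, with SAT calls at unit cost:
\begin{enumerate}
\item[(a)] If there is an exact solution of size $\ell$ and horizon $h$, then the expected running time is polynomial in $N$, $\ell$, and $h$.
\item[(b)] If there is a proof of size $\ell$ and depth $k$ with bound $(1-\eps)\lambda$, where $0<\eps\le1/2$, then the expected running time is polynomial in $N$, $\ell$, $k$, and $1/\eps$.
\end{enumerate}
\end{theorem}

\begin{recovery}
For a transition system, $v$ is the indicator of the states that can reach $B$. The horizon of a shortest-path scheduler is the largest finite distance to $B$, or $1$ if that distance is $0$.
\end{recovery}

\section{The Core Elimination Loop}\label{sec:elim}

Both of our procedures maintain a set $V$ of descriptions of size at most $\ell$ and shrink it by \emph{tests}. A test is a polynomial-time condition on descriptions, indexed by a state or a state-action pair. Put $r=2N+2$, so that there are at most $2^{r-1}$ tests. For an integer parameter $c\ge1$, \emph{elimination} repeats the following round.
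\begin{enumerate}
\item If $V=\emptyset$, fail.
\item Draw a \emph{committee} of $m=cr$ members independently and uniformly from $V$.
\item Either stop with this committee, or pick a test that at least $r$ members fail and delete from $V$ all descriptions that fail it.
\end{enumerate}
We store $V$ as an initial polynomial-time condition and the list of tests picked so far. Step~1 is then a SAT call. For step~2, we use the theorem of Bellare, Goldreich, and Petrank~\cite{bgp}: for every NP relation, there is a randomized polynomial-time algorithm with a SAT solver which, on an input that has witnesses, succeeds with at least constant probability and then outputs a uniformly distributed witness. We repeat it until it succeeds.

\begin{lemma}\label{lem:elim}
For any rule in step~3, the expected number of committees drawn is at most $12c(\ell+1)$. If the rule takes polynomial time with a SAT solver, elimination takes expected polynomial time. It does not fail if some description in the initial $V$ passes all tests.
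\end{lemma}

\begin{proof}
Consider a test failed by a fraction $p<1/(6c)$ of $V$. The probability that at least $r$ members fail it is at most $\binom mr p^r\le(ecp)^r<2^{-r}$. Call a committee \emph{good} if this happens for no such test. By a union bound, each committee is good with probability at least $1/2$, whatever happened before.

A good committee either stops the loop or multiplies $|V|$ by at most $1-1/(6c)$. Initially $|V|<2^{\ell+1}$, so no committee is drawn after $6c(\ell+1)$ good ones. Hence the number of committees is stochastically dominated by the number of fair coin flips needed for $6c(\ell+1)$ heads. This variable has mean $12c(\ell+1)$, and each of its moments is polynomial in $c\ell$. The time bound follows, since the expected cost of a round is polynomial in the parameters and the number of earlier rounds. Finally, a description that passes all tests is never deleted.\qed
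\end{proof}

\section{Refining the Oracle}\label{sec:refine}

An \emph{oracle} is a rational frame that equals $1$ on $B$. The procedure $\alg{Refine}(\Omega,\delta)$ receives an oracle $\Omega$ and a presumed error bound $\delta\ge0$. It also depends on $\ell$, $h$, and an error probability $\zeta$. Put
\[
\tau=\frac{\delta}{200h},\qquad d=32h,\qquad c=16h .
\]
For a description $w$, let $X^w[s]$ be the point of $[\Omega[s]-\delta,\,\Omega[s]+\delta]$ closest to $F^w[s]$. It lies between $F^w[s]$ and $\Omega[s]$, so $X^w$ is again an oracle.

\head{How \alg{Refine} detects overestimates.}
The \emph{walk of $w$} does the following in its current state $s$, where $a=\sigma^w(s)$.
\begin{itemize}
\item If $s\in B$ or $X^w[s]\le\tau$, it \emph{accepts}.
\item Otherwise, if $X^w[s]>\Phi_a(X^w)[s]+\tau$ or it has already made $d$ moves, it \emph{rejects}.
\item Otherwise $a$ is enabled, and it moves according to $P(s,a,\cdot)$.
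\end{itemize}
Let $p^w(s)$ be the probability that the walk started in $s$ rejects.

We estimate all these probabilities from one sample. A \emph{seed} consists of $d$ blocks of $\beta=\lceil\log_2(64dN)\rceil$ bits. A block is read as a number in $[0,1)$ and selects the successor whose half-open interval of cumulative probability contains it. Only transitions of positive probability are selected. As there are at most $N$ successors, using a uniform seed changes the rejection probability by at most $dN2^{-\beta}\le1/64$.

Draw a sufficiently large constant multiple of $\ell+N+\log(1/\zeta)$ independent seeds. Let $\hat p^w(s)$ be the fraction of them on which the walk rejects. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$,
\begin{equation}\label{eq:seeds}
|\hat p^w(s)-p^w(s)|\le 1/32\qquad\text{for all $s$ and all $w$ of size at most $\ell$.}
\end{equation}

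\head{How \alg{Refine} works.}
After fixing the seeds, it runs elimination on all descriptions of size at most $\ell$, with the tests
\[
\text{(I)}_{s,a}\quad \Phi_a(X^w)[s]\le X^w[s]+\tau,
\qquad\qquad
\text{(II)}_s\quad \hat p^w(s)\le 1/16 .
\]
In step~3, it asks the SAT solver for a test that at least $r$ members fail. If there is none, it stops and returns the mean $\Omega'=\frac1m\sum_jX^{w_j}$ over the committee $w_1,\dots,w_m$. If elimination fails, so does \alg{Refine}.

\head{\alg{Refine} halves the error.}
Clamping limits the effect of a faulty member to a multiple of $\delta$. For this reason $c$ and $d$ need not grow as $\delta$ shrinks.

\begin{lemma}\label{lem:halve}
Suppose that there is a solution of size at most $\ell$, horizon $h$, and accuracy $\gamma\le\delta/(600h)$. If $\|\Omega-v\|\le\delta$ and the seeds satisfy~\eqref{eq:seeds}, then $\alg{Refine}(\Omega,\delta)$ does not fail and returns $\Omega'$ with $\|\Omega'-v\|\le\delta/2$.
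\end{lemma}

\begin{proof}
Let $w^*$ be the solution, and write $X^*$ and $\sigma^*$ for $X^{w^*}$ and $\sigma^{w^*}$. Note that $3\gamma\le\tau$. Since $v[s]$ lies in the interval to which we clamp,
\[
\|X^*-v\|\le\gamma\qquad\text{and}\qquad\|X^w-v\|\le2\delta\quad\text{for all }w .
\]

\emph{The solution passes all tests.}
For (I), we have $\Phi_a(X^*)\le\Phi_a(v)+\gamma\le v+\gamma\le X^*+2\gamma$. For (II), condition~2 of Def.~\ref{def:solution} gives $X^*[s]\le\Phi_{\sigma^*(s)}(X^*)[s]+3\gamma$. So the walk of $w^*$ rejects only by using up its $d$ moves. It accepts on $B$, and also wherever $v\le\gamma$, since there $X^*\le2\gamma$. By Markov's inequality, $p^{w^*}(s)\le h/d=1/32$, and~\eqref{eq:seeds} gives (II). Hence elimination does not fail. In the final committee, each test is failed by less than a fraction $1/c$ of the members.

\emph{The mean is not too large.}
Let $w$ pass (II)$_s$, so that $p^w(s)\le3/32$. Put $D=X^w-v$. Whenever the walk of $w$ moves from a state $u$ by an action $a$, the inequality $\Phi_a(v)\le v$ gives
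\[
D[u]\le\sum_{s'}P(u,a,s')\,D[s']+\tau .
\]
We have $D\le\tau$ where the walk accepts, and $D\le2\delta$ everywhere. Taking expectations over its at most $d$ moves yields $D[s]\le(d+1)\tau+2\delta\,p^w(s)$. Members that fail (II)$_s$ exceed $v[s]$ by at most $2\delta$. Therefore
\[
\Omega'[s]-v[s]\le(d+1)\tau+\frac{3\delta}{16}+\frac{2\delta}{c}
\le\Bigl(\frac{33}{200}+\frac3{16}+\frac18\Bigr)\delta\le\frac\delta2 .
\]

\emph{The mean is not too small.}
Every $w$ satisfies $\Phi_a(X^w)\le v+2\delta\le X^w+4\delta$. Since $\Phi_a$ is affine, averaging over the committee gives $\Phi_a(\Omega')\le\Omega'+\tau+4\delta/c$ for all $a$. Put $D'=v-\Omega'$. On $B\cup\{s\mid v[s]\le\gamma\}$ we have $D'\le\gamma$. At any other state $u$,
\[
D'[u]\le\sum_{s'}P(u,\sigma^*(u),s')\,D'[s']+\gamma+\tau+\frac{4\delta}{c}.
\]
Iterate this inequality along $\sigma^*$. That set is reached almost surely, within $h$ expected steps, and $D'$ is bounded. In the limit,
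\[
D'\le\gamma+h\Bigl(\gamma+\tau+\frac{4\delta}{c}\Bigr)
\le\Bigl(\frac2{600}+\frac1{200}+\frac14\Bigr)\delta\le\frac\delta2 .\tag*{\qed}
\]
\end{proof}

\begin{theorem}[Approximating the Perfect Oracle]\label{thm:approx}
Let $\Omega_0=\Phi(\zero)$ and $\Omega_{i+1}=\alg{Refine}(\Omega_i,2^{-i})$. Computing $\Omega_j$, or failing, takes expected time polynomial in $N,\ell,h,j$, and $\log(1/\zeta)$. If there is a solution of size at most $\ell$, horizon $h$, and accuracy at most $2^{-j}/(600h)$, then with probability at least $1-j\zeta$ no call fails and $\|\Omega_j-v\|\le2^{-j}$.
\end{theorem}

\begin{proof}
The second claim follows from $\|\Omega_0-v\|\le1$ and Lem.~\ref{lem:halve}. For the first, store $\Omega_i$ as the list of its $i$ committees. Evaluating $\Omega_{i+1}[s]$ takes one evaluation of $\Omega_i[s]$ and $m$ evaluations of descriptions. The denominator of $\Omega_{i+1}[s]$ divides the product of $m2^i$, the denominator of $\Omega_i[s]$, and $m$ denominators that are each at most $2^\ell$. Bit lengths thus grow additively. All tests take polynomial time, and Lem.~\ref{lem:elim} applies.\qed
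\end{proof}

\head{\alg{Refine} recognizes the perfect oracle.}
Thm.~\ref{thm:approx} relies on correct values of $\ell$ and $h$ and on good seeds. A call with $\delta=0$ gives a check that relies on neither.

\begin{lemma}\label{lem:certify}
For any oracle $\Omega$, any parameters, and any seeds: if $\alg{Refine}(\Omega,0)$ returns without failing, then $\Omega=v$.
\end{lemma}

\begin{proof}
Here $\tau=0$ and $X^w=\Omega$ for all $w$. Every test is passed by some member of the final committee. Tests (I) give $\Phi(\Omega)\le\Omega$, so $v\le\Omega$.

Suppose that $\Delta=\max_s(\Omega[s]-v[s])>0$, and let $M$ be the set of maximizers. States in $M$ are not bad and have $\Omega>0$, so no walk accepts in $M$. If a walk moves from $s\in M$ by $a$, then $\Omega[s]\le\Phi_a(\Omega)[s]$. Consequently $\Delta\le\sum_{s'}P(s,a,s')(\Omega[s']-v[s'])$, and all $a$-successors of $s$ lie in $M$. Every walk started in $M$ therefore rejects, on every seed. Then no member passes (II)$_s$ for $s\in M$, a contradiction.\qed
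\end{proof}

\section{Strengthening without a Heuristic}\label{sec:strengthen}

In~\cite{pric3}, a heuristic splits each obligation among the successor states, and generalization guesses a lemma about many states. We obtain both from a committee.

\head{How \alg{Strengthen} works.}
The arguments of $\alg{Strengthen}(U,\ell,k,q)$ are $U\in\{\Phi(\zero),U_Z\}$ and integers $\ell,k\ge1$ and $q\ge2$. Put $C^w_0=U$. The procedure runs elimination with $c=qk$ on the descriptions of size at most $\ell$ that satisfy $C^w_k[s_I]\le(1-1/q)\lambda$. Its tests are
\[
\text{(III)}_{s,a}\quad\Phi_a(C^w_{i-1})[s]\le C^w_i[s]\quad\text{for all }1\le i\le k .
\]
Given a committee $w_1,\dots,w_m$, let $m_i=m-(k-i)r$ and define
\[
G_i[s]=\min\Bigl\{1,\ \frac1{m_0}\ \min_{J\subseteq\{1,\dots,m\},\ |J|=m_i}\ \sum_{j\in J}C^{w_j}_i[s]\Bigr\}\qquad(0\le i\le k).
\]
Thus $G_i$ discards the $(k-i)r$ largest votes at each state, while all frames share the divisor $m_0=(1-1/q)m$.

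Step~3 is a single \emph{inductivity query}: are there $i,s,a$ with $\Phi_a(G_{i-1})[s]>G_i[s]$? If not, the procedure returns $G_0,\dots,G_k$. Otherwise it picks (III)$_{s,a}$. This choice is admissible:

\begin{lemma}[Trimming]\label{lem:trim}
If fewer than $r$ members fail \textup{(III)}$_{s,a}$, then $\Phi_a(G_{i-1})[s]\le G_i[s]$ for all $1\le i\le k$.
\end{lemma}

\begin{proof}
We may assume $G_i[s]<1$. Then $s\notin B$, since all votes equal $1$ on $B$ and $m_i\ge m_0$. Let $J$ attain the minimum for $G_i[s]$. It has a subset $J'$ of $m_i-r=m_{i-1}$ members that pass the test. The same set $J'$ is admissible in the minimum for $G_{i-1}[s']$ at every successor $s'$. Hence
\begin{align*}
\Phi_a(G_{i-1})[s]&\le\frac1{m_0}\sum_{j\in J'}\sum_{s'}P(s,a,s')\,C^{w_j}_{i-1}[s']\\
&\le\frac1{m_0}\sum_{j\in J'}C^{w_j}_i[s]\ \le\ G_i[s].\tag*{\qed}
\end{align*}
\end{proof}

\begin{theorem}\label{thm:strengthen}
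$\alg{Strengthen}(U,\ell,k,q)$ either fails or returns a $U$-derivation of depth $k$ with bound $\lambda$. It does not fail if there is a $U$-derivation of size at most $\ell$ and depth $k$ with bound $(1-1/q)\lambda$. In expectation, it makes at most $12qk(\ell+1)$ inductivity queries and takes time polynomial in $N,\ell,k,q$.
\end{theorem}

\begin{proof}
Every committee gives $G_0=U$ and $G_k[s_I]\le(m/m_0)(1-1/q)\lambda=\lambda$. The last query establishes $\Phi(G_{i-1})\le G_i$. The other claims follow from Lems.~\ref{lem:elim} and~\ref{lem:trim}.\qed
\end{proof}

\head{\alg{Strengthen} matches any heuristic up to the margin.}
The \pric{} invariants~\cite[Def.~3]{pric3} say that $F_0,\dots,F_k$ is an increasing $\Phi(\zero)$-derivation with bound $\lambda$. Any $\Phi(\zero)$-derivation $G_0,\dots,G_k$ becomes increasing on setting $F_i=\min_{j\ge i}G_j$. Indeed, $F_0=\Phi(\zero)$ because every $G_j\ge\Phi(\zero)$, and $\Phi(F_i)\le\Phi(G_{j-1})\le G_j$ for $j>i$.

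So suppose that some heuristic and some generalization scheme establish the \pric{} invariants for $(1-1/q)\lambda$, with frames of total size $\ell$. Then \alg{Strengthen} establishes them for $\lambda$ with $O(\ell kq)$ expected inductivity queries. We do not claim that two consecutive frames will coincide.

\begin{recovery}
For $\lambda=0$, the choice $q=2$ loses nothing. The indicators of the sets $\{s\mid G_i[s]>0\}$ then form a Boolean derivation with bound $0$.
\end{recovery}
This holds because $G_i[s]=0$ forces $s\notin B$ and $G_{i-1}=0$ at all successors of $s$.

\section{The Outer Loop}\label{sec:outer}

Alg.~\ref{alg:main} tries increasing parameters. A failure of \alg{Refine} ends the current stage. The operation $\alg{Round}$ replaces $\Omega[s]$ by a fraction with denominator at most $2^t$ within distance $2^{-2t-2}$, and leaves it unchanged if there is none. Such a fraction is unique and lies in $[0,1]$, because distinct fractions with these denominators differ by at least $2^{-2t}$. By Legendre's theorem it is a convergent of the continued fraction of $\Omega[s]$. So the rounded oracle can be evaluated in polynomial time at any given state.

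\begin{algorithm}[t]
\For{$t=2,3,\dots$}{
  \For{$k=1,\dots,t$}{
    \lIf{$\alg{Strengthen}(U_Z,t,k,t)$ does not fail}{\Return \texttt{true}}
  }
  set $\ell=h=t$ and $\zeta=1/(4t+6)$ in \alg{Refine};\quad $\Omega\gets\Phi(\zero)$\;
  \lFor{$i=0,\dots,2t+1$}{$\Omega\gets\alg{Refine}(\Omega,2^{-i})$}
  $\Omega\gets\alg{Round}(\Omega)$\;
  \lIf{$\alg{Refine}(\Omega,0)$ does not fail}{\Return $\Omega[s_I]\le\lambda$}
}
\caption{\vote}\label{alg:main}
\end{algorithm}

\begin{proof}[of Thm.~\ref{thm:main}]
If \alg{Strengthen} returns $G_0,\dots,G_k$, then $\min_iG_i$ is an inductive invariant by Thm.~\ref{thm:strengthen}. If the last line returns, then $\Omega=v$ by Lem.~\ref{lem:certify}. The answer is then correct, and if it is positive, $\Omega$ is an inductive invariant.

By Thms.~\ref{thm:approx} and~\ref{thm:strengthen}, and Lem.~\ref{lem:elim} for the last call, stage $t$ takes expected time at most a fixed polynomial $\pi(N,t)$, whatever happened earlier.

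For (a), let $t\ge t_0=\max\{2,\ell,h\}$. With probability at least $1/2$, the seeds satisfy~\eqref{eq:seeds} in all $2t+3$ calls of \alg{Refine}. In that event, Lem.~\ref{lem:halve} gives $\|\Omega-v\|\le2^{-2t-2}$ before rounding. The values of $v$ are output by a description of size at most $t$, so their denominators are at most $2^t$ and rounding yields $v$. Lem.~\ref{lem:halve} with $\delta=\gamma=0$ shows that the last call does not fail. Hence each stage $t\ge t_0$ that is entered returns with probability at least $1/2$. The expected total time is at most
\[
\sum_{t<t_0}\pi(N,t)+\sum_{t\ge t_0}2^{t_0-t}\,\pi(N,t),
\]
which is polynomial in $N$ and $t_0$. Since every MDP has an exact solution, the algorithm terminates almost surely on every input.

For (b), Thm.~\ref{thm:strengthen} shows that it returns by stage $\max\{\ell,k,\lceil1/\eps\rceil\}$.\qed
\end{proof}

Part (b) covers inductive invariants that come with a ranking supermartingale in the sense of~\cite{chakarov}. Neither has to be supplied.

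\begin{corollary}
Let $\lambda>0$ and $0<\eps\le1/2$, and let $h\ge2$ be an integer. Suppose that $F$ is inductive with $F[s_I]\le(1-\eps)\lambda$, and that $R\colon S\to[0,h]$ satisfies
\[
\textstyle\sum_{s'}P(s,a,s')\,R[s']\le R[s]-1\qquad\text{for all $a$ and all $s\notin Z$ with $F[s]<1$.}
\]
If $F$ and $R$ have circuits of size $\ell$, then \vote{} proves safety in expected time polynomial in $N,\ell,h$, and $1/\eps$.
\end{corollary}

\begin{proof}
Put $\rho=1-1/h$. Let $C_i$ be $0$ on $Z$ and $\min\{1,F+\rho^iR\}$ elsewhere. Outside $Z$ we have $F=1$ or $R\ge1$, so $C_0=U_Z$. If $s\notin Z$ and $C_i[s]<1$, then $F[s]<1$ and hence $s\notin B$. Thus
\[
\Phi_a(C_{i-1})[s]\le F[s]+\rho^{i-1}(R[s]-1)\le F[s]+\rho^iR[s]=C_i[s].
\]
On $Z$, the inequality $\Phi(C_{i-1})\le C_i$ holds because $Z$ is closed under successors. For $k=\lceil h\ln(2h/(\eps\lambda))\rceil$ we obtain a proof with bound $(1-\eps/2)\lambda$. Its depth and size are polynomial, since $\lambda\ge2^{-N}$. Now apply Thm.~\ref{thm:main}(b).\qed
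\end{proof}

\section{Lower Bounds}\label{sec:lower}

\head{Horizon, depth, and margin are needed.}
A small circuit alone does not make the problem easy for a SAT-based algorithm.

\begin{theorem}\label{thm:hard}
Unless the polynomial hierarchy collapses, no randomized SAT-based algorithm that never errs achieves Thm.~\ref{thm:main}(a) with $\log h$ in place of $h$. Under the same assumption, none achieves Thm.~\ref{thm:main}(b) with $\log k$ in place of $k$, or with $\log(1/\eps)$ in place of $1/\eps$.
\end{theorem}

\head{The query bound is tight.}
The query bound of Thm.~\ref{thm:strengthen} uses only the number of descriptions. It therefore holds for every \emph{language}, that is, every assignment of frame sequences to bit strings. Moreover, \alg{Strengthen} learns about $P$ only through its inductivity queries.

We formalize this in analogy with the Hoare queries of~\cite{fiss}. A \emph{black-box algorithm} knows the language and the whole input except $P$. In one query, it may look up some $P(s,a,\cdot)$ or submit finitely many pairs of frames $(F,F')$. In the latter case, the solver confirms that $\Phi(F)\le F'$ for all pairs, or returns a violating $(s,a)$ of its choice together with $P(s,a,\cdot)$. Computation is free.

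\begin{theorem}\label{thm:query}
Let $q\ge2$ be even, let $L=(k-1)q/2\ge1024$, and let $\ell\ge12\log_2L$. There are a family of MDPs, a threshold $\lambda$, a language, and a solver with the following property. Every randomized black-box algorithm that never errs and terminates almost surely makes $\mathrm{\Omega}(\ell kq)$ expected queries on some member of the family that has a proof of size at most $\ell$ and depth $k$ with bound $(1-1/q)\lambda$.
\end{theorem}

In this parameter range, the query bound of \alg{Strengthen} is thus optimal up to a constant factor among bounds that hold for all languages.

\section{Conclusion}

The perfect oracle that \pric{} requires for completeness can be learned and certified with a SAT solver. The expected time is polynomial in the input size and in the size and horizon of an exact solution. Short proofs with a relative margin can be matched as well. Our results are theoretical: we have not implemented the algorithm, and sampling circuits uniformly is expensive. The bounds also say little about systems with very long horizons, such as the large chain benchmarks of~\cite{pric3}. By Thm.~\ref{thm:hard}, guarantees for such systems must use more structure than small circuit size, unless the polynomial hierarchy collapses.

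\appendix
\section{Omitted Proofs}\label{app}

Below, $b$ is an absorbing bad state, $z$ is absorbing, and $Z=\{z\}$. Bit strings that encode no state are absorbing and bad.

\subsection{Proof of Theorem~\ref{thm:hard}}

Consider a sentence $\exists x\,\forall y\,\varphi(x,y)$ over $n$-bit numbers. Deciding such sentences is $\Sigma_2^p$-complete. Each MDP below has a polynomial-size encoding and is safe iff the sentence is true. In that case, let $x^*$ be the largest witness.

\para{Horizon.}
The system is deterministic, starts in $(0,0)$, and has $\lambda=0$. If $\varphi(x,y)$ holds, it moves from $(x,y)$ to $(x,(y+1)\bmod2^n)$. Otherwise it moves to $(x+1,0)$, or to $b$ if $x=2^n-1$. For a true sentence, $v[(x,y)]$ is $0$ if $x\le x^*$ and $1$ otherwise. This gives an exact solution of polynomial size and horizon $2^{2n}$.

\para{Depth.}
The states are the numbers $x$, the initial state is $0$, and $\lambda=0$. Action $y$ leads from $x$ to $z$ if $\varphi(x,y)$ holds. Otherwise it leads to $x+1$, or to $b$ if $x=2^n-1$. Let $C_i$ be $0$ on $z$ and on $\{x\mid x^*-i<x\le x^*\}$, and $1$ elsewhere. With $i$ in binary, this is a proof of polynomial size and depth $2^n$ with bound $0$. We may take $\eps=1/2$.

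\para{Margin.}
Starting from the empty string, the system appends $n$ fair bits to obtain $x$. Action $y$ then leads to $z$ if $\varphi(x,y)$ holds, and to $b$ otherwise. Put $\eps=2^{-n-1}$ and $\lambda=1-\eps$. Let $C_i[z]=0$, and let $C_i[u]=1-2^{|u|-n}$ if $u$ is a prefix of $x^*$ and $i>n-|u|$. All other entries are $1$. This is a proof of polynomial size and depth $n+1$ with bound $1-2^{-n}\le(1-\eps)\lambda$.

\smallskip
In each case, a false sentence gives $v[s_I]=1>\lambda$. For a true sentence, the supposed algorithm runs in expected polynomial time. Run it for twice that bound, and accept iff it returns \texttt{true}. This shows $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The implication $\mathrm{NP}\subseteq\mathrm{BPP}\Rightarrow\mathrm{PH}\subseteq\mathrm{BPP}$~\cite{zachos} relativizes, so $\mathrm{PH}\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p$.\qed

\subsection{Proof of Theorem~\ref{thm:query}}

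Put $g=q/2$, $\lambda=1-1/q$, $K=\lfloor\ell/4\rfloor$, and $T=\lfloor KL/64\rfloor$. Then $K\ge30$ and $T\ge16K$.

\para{The MDPs.}
Besides $s_I$, $b$, and $z$, the states are the \emph{positions} $(u,j,i)$ with $1\le u\le T$, $1\le j\le g$, and $1\le i\le k-1$. The $L$ positions with the same $u$ form a \emph{branch}. Action $u$ leads from $s_I$ to $(u,j,k-1)$ with $j$ uniform.

Each position is \emph{open} or \emph{closed} and has two actions. Action \emph{quit} leads to $z$. Action \emph{go} leads to $z$ if the position is closed. If it is open, \emph{go} leads to $(u,j,i-1)$, or to $b$ if $i=1$. If some branch has no closed position, then $v[s_I]=1$ and the MDP is unsafe.

\para{The language.}
We choose sets $H_w$, for $w\in\{0,1\}^\ell$, each containing one position per branch, such that
\begin{equation}\label{eq:code}
\bigl|\{w : |H_w\cap X|\ge K\}\bigr|\le A:=2^{\ell-2K}\quad\text{for all sets $X$ of at most $T$ positions.}
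\end{equation}
To see that this is possible, choose all these positions independently and uniformly. It suffices to treat $|X|=T$. For fixed $X$ and $w$, the probability of $|H_w\cap X|\ge K$ is at most $\binom TKL^{-K}\le(e/64)^K$. The probability that this happens for at least $A$ strings $w$ is at most
\[
\binom{2^\ell}{A}(e/64)^{KA}\le\bigl(e\,(e/16)^K\bigr)^A\le2^{-A}.
\]
There are at most $(TL)^T\le2^{T^2L}$ sets $X$. Since $T^2L\le(\ell/256)^2L^3<2^{\ell/4}\cdot2^{\ell/4}\le A$, a union bound gives~\eqref{eq:code}.

Write $H_w=\{(u,j_u,i_u)\mid1\le u\le T\}$. Let $C^w_t$ be $0$ on $z$ and on the positions $(u,j_u,i)$ with $i_u\le i\le t$. Let $C^w_k[s_I]=1-1/g$, and let all other entries be $1$. If all of $H_w$ is closed, this is a proof of depth $k$ with bound $1-2/q\le(1-1/q)\lambda$.

\para{The solver.}
If the query has a violating pair whose action is not \emph{go}, the solver returns the first such pair. Whether one exists does not depend on the instance. Otherwise no closed position is violating, because there \emph{go} acts like \emph{quit}. The solver then \emph{inspects}, in a fixed order, the positions that would be violating if open. It returns the first open one, and confirms the query if there is none. Looking up an action at a position also inspects it.

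Each query thus inspects at most one open position, and the answers depend only on inspected positions. Before the algorithm answers \texttt{true}, a closed position must have been inspected in every branch. Otherwise, opening all uninspected positions gives an unsafe MDP on which the same run has positive probability.

\para{Counting queries.}
Let $X$ consist of the first $T$ distinct positions inspected, or of all of them if there are fewer. Let $E$ be the event that $|X|=T$ and fewer than $T/4$ positions of $X$ are open. Let $E_w$ be the event $|X\cap H_w|\ge K$.

Under $\Pr_0$, close each position independently with probability $1/2$. The status of a newly inspected position is then a fresh fair coin, so Hoeffding's inequality gives $\Pr_0(E)\le e^{-T/8}\le4^{-K}$. Let $\Pr_w$ be $\Pr_0$ conditioned on all of $H_w$ being closed.

For fixed coins of the algorithm, consider a finite inspection history that contains at most $K$ positions of $H_w$. It is at most $2^K$ times as likely under $\Pr_w$ as under $\Pr_0$. Both $E_w$ and $E\setminus E_w$ are disjoint unions of such histories; for $E_w$, cut the history at the $K$th position of $H_w$. Hence $\Pr_w(E)\le2^K(\Pr_0(E_w)+\Pr_0(E))$. Averaging over $w$ and using~\eqref{eq:code},
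\[
2^{-\ell}\sum_w{\Pr}_w(E)\le2^K\bigl(4^{-K}+4^{-K}\bigr)\le\frac12 .
\]
Fix $w$ with $\Pr_w(E)\le1/2$. Under $\Pr_w$ the MDP is safe, so $|X|=T$ almost surely. With probability at least $1/2$, at least $T/4$ open positions are therefore inspected, which takes at least $T/4$ queries. So on some instance in which $H_w$ is closed, the expected number of queries is at least $T/8=\mathrm{\Omega}(\ell kq)$.\qed

\end{document}
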